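# The Alternating-Time μ-Calculus With Boolean Explicit Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating-time μ-calculus with disjunctive explicit strategies (AMCDES) describes what a coalition can enforce when some of its opponents must choose from a list of named moves. Humml, Schröder and Pattinson proved its satisfiability problem ExpTime-complete under the restriction that modalities involving all agents contain no proper disjunction. They left open whether this restriction can be lifted, and whether moves can also be prohibited. We answer both questions, for a logic in which a coalition and its opponents may each be bound by an arbitrary Boolean constraint on named moves. For every fixed set of agents, satisfiability is ExpTime-complete. If the agents are part of the input, it is NExpTime-complete, and each of the two new features causes hardness already at modal depth one. The ExpTime bound does extend to a variable set of agents for formulae of bounded *width*, a parameter that is zero on the AMCDES. We also prove that disjunction in grand coalition modalities rules out any tractable, sound and complete set of one-step tableau rules. Our algorithm instead rests on a description of one-step games by families of partial outcome tables.

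## 1 Introduction

Alternating-time temporal logic (ATL) and the alternating-time μ-calculus (AMC) [2] express that a coalition can achieve a goal against arbitrary opposition. In applications one often knows something about the opponents' behaviour. ATL with explicit strategies [17] therefore allows agents to be committed to named strategies. The AMCDES of Humml, Schröder and Pattinson [9] adds fixpoints and disjunctive commitments: its modality $[C,O]$ says that $C$ can enforce a goal in one step if a further coalition plays one of the named joint moves in $O$.

The main theorem of [9] is that satisfiability in the AMCDES is ExpTime-complete. It requires that $O$ be a singleton in *grand coalition modalities*, those in which $C$ and the committed agents together comprise all agents. In a system consisting of an attacker and a defender, one thus cannot say that every attack is stopped by one of two named countermeasures. The conclusion of [9] names two extensions as future work. One is to lift this restriction. The other, which it describes as more challenging, is to add negative strategies that prohibit moves, following a suggestion of Herzig et al. [8].

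We treat both at once, in the *AMC with Boolean explicit strategies (AMCBES)*. Our main result (Theorem 5.4) is that **satisfiability in the AMCBES is ExpTime-complete for every fixed set of agents**, with no restriction on formulae. A fixed set of agents is also the setting of [9]. If the agents are part of the input, the problem is **NExpTime-complete**, and either extension alone is enough for hardness.

Both upper bounds come from one analysis. It identifies a set of *critical* agents, whose number we call the width of the formula. Formulae of size $n$ and width $k$ are decided in time $2^{n^{k+O(1)}}$. The AMCDES has width zero, and so does every AMCBES formula that leaves some agent unmentioned. For bounded width, the fixpoint-free fragment is PSpace-complete.

The upper bound in [9] is obtained from a tractable complete set of one-step tableau rules. We show unconditionally that no such set exists once grand coalition modalities may be disjunctive, even for one agent with two named moves (Theorem 6.1). We therefore decide one-step satisfiability semantically. We cut a game into blocks of joint moves, record the outcome tables that occur on the blocks, and characterize the families of tables that can be reassembled into a model.

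**Related Work.** Satisfiability is ExpTime-complete for ATL [6] and for the AMC [15]. For ATL, Walther et al. [18] show that this remains true if the agents are not fixed in advance, whether they are given in the input, are exactly those in the formula, or may be chosen freely. For the AMCBES, the first two variants are NExpTime-complete and the third is ExpTime-complete (Remark 5.5). A similar gap between bounded and unbounded signatures is known for Boolean modal logic [11]. Per-agent disjunctive commitments appear in work of Ågotnes [1].

We use two ideas from earlier work. The reduction of a coalgebraic μ-calculus to its one-step satisfiability problem is due to Hausmann and Schröder [7], building on [3]. Our model construction colours moves by elements of a finite group, as in [9]; related modular-sum constructions appear in [6, 12]. The observation that an unmentioned agent simplifies the one-step logic is also made in [9].

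**Organization.** Section 2 defines the logic and the width of a formula. Section 3 recalls the reduction to the one-step logic, and Section 4 characterizes one-step satisfiability. Section 5 proves the complexity results, and Section 6 the lower bound on rule sets.

## 2 AMC With Boolean Explicit Strategies

**Definition 2.1.** Let $\Sigma$ be a finite non-empty set of *agents*, each with a set $M_j$ of *explicit moves*. A *constraint* is built from expressions $(j:m)$, for $j\in\Sigma$ and $m\in M_j$, using $\top,\bot,\neg,\wedge,\vee$. Formulae of the AMCBES are given by

$$\phi,\psi::=p\mid\neg p\mid z\mid\top\mid\bot\mid\phi\wedge\psi\mid\phi\vee\psi\mid[C,\delta,\gamma]\phi\mid\langle C,\delta,\gamma\rangle\phi\mid\mu z.\phi\mid\nu z.\phi .$$

Here $p$ is a propositional atom, $z$ is a variable and $C\subseteq\Sigma$. The constraint $\delta$ mentions only agents in $C$, and the constraint $\gamma$ only agents outside $C$. We call the two kinds of modalities *boxes* and *diamonds*, and write $\heartsuit$ for either.

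For a family of sets $(S_j)_{j\in\Sigma}$, put $S_C=\prod_{j\in C}S_j$. For $x\in S_C$ and $s\in S_\Sigma$, we write $x\sqsubseteq s$ if $s|_C=x$.

**Definition 2.2.** A *frame* consists of finite non-empty sets $S_j$ of *moves* and maps $\iota_j:M_j\to S_j$. A move is *named* if it is in the image of $\iota_j$, and *anonymous* otherwise. A joint move $s$ satisfies $(j:m)$ if $s_j=\iota_j(m)$; this extends to constraints as usual.

A *one-step game* $G$ over a set $X$ is a frame with an *outcome function* $f:S_\Sigma\to X$. For $Y\subseteq X$, we put

$$\begin{aligned}
G\models[C,\delta,\gamma]Y&\iff\exists x\in S_C.\ x\models\delta\ \text{ and }\ \forall s\sqsupseteq x.\ (s\models\gamma\Rightarrow f(s)\in Y),\\
G\models\langle C,\delta,\gamma\rangle Y&\iff\forall x\in S_C.\ x\models\delta\ \Rightarrow\ \exists s\sqsupseteq x.\ (s\models\gamma\text{ and }f(s)\in Y).
\end{aligned}$$

A *model* has a finite set $W$ of states and, for each $w\in W$, a set of true atoms and a one-step game $G_w$ over $W$. A state $w$ satisfies $\heartsuit\phi$ if $G_w\models\heartsuit[\![\phi]\!]$, where $[\![\phi]\!]\subseteq W$ is the extension of $\phi$. The propositional and fixpoint operators have their standard semantics.

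These are the models of [9]. In particular, explicit strategies are history-free, and two names may denote the same move. The modality $[C,O]$ of [9] is

$$\Big[C,\ \top,\ \bigvee_{o\in O}\ \bigwedge_{j\in \mathit{Ag}(O)}(j:o_j)\Big],$$

where $\mathit{Ag}(O)$ is the committed coalition, and similarly for $\langle C,O\rangle$.

**Example 2.3.** Let the only agents be an attacker $\mathsf a$ and a defender $\mathsf d$. The formula

$$\nu z.\ \mathsf{safe}\wedge\langle\{\mathsf a\},\top,(\mathsf d:\mathsf{drop})\vee(\mathsf d:\mathsf{block})\rangle z$$

is a two-agent version of an example in [9]. Its modality is a disjunctive grand coalition modality. The formula

$$\mu z.\ \mathsf{breach}\vee[\{\mathsf a\},\neg(\mathsf a:\mathsf{flood}),\neg(\mathsf d:\mathsf{shutdown})]z$$

says that the attacker can force a breach without flooding, as long as the defender does not shut down.

From now on, the input consists of $\Sigma$ and a closed formula $\chi$ in which no variable is bound twice, and $n$ denotes its total length. Names that do not occur in $\chi$ are irrelevant, so we take $M_j$ to consist of those that do.

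**Definition 2.4 (Width).** An agent $j$ is *positive* if no expression $(j:m)$ in $\chi$ lies in the scope of a negation. A diamond $\langle C,\delta,\gamma\rangle$ of $\chi$ is *loose* if some positive agent outside $C$ does not occur in $\gamma$, and *tight* otherwise. A constraint $\gamma$ *pins* $j$ if $\gamma\to(j:m)$ is a propositional tautology for some $m\in M_j$.

An agent $j$ is *critical* if $\chi$ contains a tight diamond $\langle C,\delta,\gamma\rangle$ such that $j\notin C$ and $\gamma$ does not pin $j$. We write $K$ for the set of critical agents, call $|K|$ the *width* of $\chi$, and put

$$D=\prod_{j\in K}\max(1,|M_j|).$$

These data are computable in polynomial space. Note that $D\le n^{|K|}$ and $D\le 2^n$.

**Lemma 2.5.** *The formula $\chi$ has width zero if it belongs to the AMCDES, or if some agent does not occur in $\chi$.*

*Proof.* In the AMCDES all agents are positive. Hence every diamond that is not a grand coalition modality is loose. The remaining diamonds are non-disjunctive, so they pin all agents outside $C$. If some agent does not occur in $\chi$, then it makes every diamond loose. ∎

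## 3 Preliminaries: Coalgebraic Logic

For a one-step game $G$ over $X$ and a map $g:X\to X'$, let $gG$ be the game over $X'$ obtained by composing the outcome function with $g$. The modalities are monotone predicate liftings. We need this only in the following form, which is immediate from Definition 2.2:

$$\text{if }G\models\heartsuit Y\text{ and }g[Y]\subseteq Y',\text{ then }gG\models\heartsuit Y'.\tag{1}$$

Let $\mathsf{Mod}$ be the set of subformulae of $\chi$ of the form $\heartsuit\psi$.

**Definition 3.1.** A *one-step pair* $(\Xi,\Theta)$ consists of sets $\Xi\subseteq\mathsf{Mod}$ and $\Theta\subseteq\mathcal P(\mathsf{Mod})$. For $\alpha\in\Xi$, put $Y_\alpha=\{B\in\Theta\mid\alpha\in B\}$. A one-step game $G$ over $\Theta$ *satisfies* the pair if $G\models\heartsuit Y_\alpha$ for each $\alpha=\heartsuit\psi\in\Xi$.

One should think of $B\in\Theta$ as an available successor state that satisfies the arguments of the formulae in $B$.

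**Proposition 3.2 (Reduction to the one-step logic).**

1. *Satisfiability of $\chi$ is decidable in time $2^{n^{O(1)}}$ with an oracle for satisfiability of one-step pairs.*
2. *Suppose that every satisfiable one-step pair is satisfied by a game with at most $N$ moves per agent. If $\chi$ is satisfiable, then it has a model with $2^{n^{O(1)}}$ states and at most $N$ moves per agent at each state.*
3. *Suppose that satisfiability of one-step pairs is decidable in space $N$ with an oracle for membership in $\Theta$. If $\chi$ is fixpoint-free, then its satisfiability is decidable in space $(N+1)\cdot n^{O(1)}$.*

This is essentially the method of [7], and of [16] for item 3. Since we need bounds that are uniform in $\Sigma$, we give a proof in Appendix A.

## 4 Tables and Certificates

Fix a one-step pair $(\Xi,\Theta)$. We refer to the members of $\Xi$ as boxes and diamonds according to their outermost modality. The notions of Definition 2.4 always refer to $\chi$.

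**Definition 4.1.** In a frame, two joint moves $s,s'\in S_\Sigma$ are *equivalent* if, for each agent $j$, either $s_j=s'_j$, or $j\in K$ and both $s_j$ and $s'_j$ are named. The equivalence classes are called *blocks*. The *level* of a joint move is the number of its anonymous components.

Every block has at most $D$ elements, all of the same level.

**Definition 4.2.** A *request* in a frame is a pair $(\alpha,x)$, where $\alpha=\langle C,\delta,\gamma\rangle\psi\in\Xi$ and $x\in S_C$ satisfies $\delta$. A *response* to it is a joint move $s\sqsupseteq x$ that satisfies $\gamma$. A response is *named* if $s_j$ is named for all $j\notin C$, and *flexible* otherwise. In a one-step game over $\Theta$, a response is *successful* if $f(s)\in Y_\alpha$.

Thus a game satisfies the diamonds in $\Xi$ exactly if every request has a successful response.

**Lemma 4.3.** *If $\alpha$ is tight, then all named responses to a request $(\alpha,x)$ lie in one block. Their level is smaller than that of every flexible response.*

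*Proof.* Two named responses agree on $C$. An agent outside $C\cup K$ is pinned by $\gamma$, so they agree on that agent too. For agents in $K\setminus C$, both play named moves. Hence they are equivalent. The anonymous components of a named response are those of $x$, and a flexible response has at least one more. ∎

If $\alpha$ is tight and $(\alpha,x)$ has a named response, we call this block the *home* of the request. All other requests are *homeless*. Loose diamonds are dealt with by the next lemma.

**Lemma 4.4.** *If $(\Xi,\Theta)$ is satisfiable, then it is satisfied by a game in which every request for a loose diamond has a successful flexible response.*

*Proof.* Let $G$ satisfy the pair. Form $G'$ by giving each positive agent a new anonymous copy of each of its moves, and leaving $\iota$ unchanged. Let $\pi$ send copies to their originals and fix the old moves. The outcome function of $G'$ is $f\circ\pi$.

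Passing from $s$ to $\pi(s)$ does not change the value of $(j:m)$ if $j$ is not positive. If $j$ is positive, the value can only change from false to true. So for every constraint $\theta$ in $\chi$,

$$s\models\theta\ \text{ implies }\ \pi(s)\models\theta.\tag{2}$$

Let $x$ witness a box $[C,\delta,\gamma]\psi$ in $G$. If $s\sqsupseteq x$ satisfies $\gamma$ in $G'$, then $\pi(s)\sqsupseteq x$ satisfies $\gamma$ in $G$. Hence $x$ is still a witness in $G'$.

Let $(\alpha,x)$ be a request in $G'$, with $\alpha=\langle C,\delta,\gamma\rangle\psi$. By (2), $(\alpha,\pi(x))$ is a request in $G$, so it has a successful response $s$. Replace $s|_C$ by $x$. Since $\gamma$ does not mention agents in $C$, this gives a successful response in $G'$. If $\alpha$ is loose, some positive agent $j\notin C$ does not occur in $\gamma$. Replacing also $s_j$ by its copy keeps the response successful and makes it flexible. ∎

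We now describe games by data over a small frame.

**Definition 4.5.** A *skeleton* is a frame with move sets $A_j$ of size at most $2n+1$, together with a joint move $e_\alpha\in A_C$ satisfying $\delta$ for each box $\alpha=[C,\delta,\gamma]\psi\in\Xi$.

A *table* on a block $b$ of the skeleton is a map $t:b\to\Theta$. It is *safe* if, for each box $\alpha=[C,\delta,\gamma]\psi\in\Xi$ and each $a\in b$ with $a\sqsupseteq e_\alpha$ and $a\models\gamma$, we have $t(a)\in Y_\alpha$. It *serves* a request $(\alpha,x)$ *at* $a$ if $a\in b$ is a response to the request and $t(a)\in Y_\alpha$.

**Definition 4.6.** A *certificate* for a skeleton is a set $\mathcal T$ of safe tables, containing at least one table on each block, such that every request $\rho$ of the skeleton satisfies one of the following conditions:

- **(a)** some table in $\mathcal T$ serves $\rho$ at a flexible response;
- **(b)** $\rho$ has a home, and every table in $\mathcal T$ on that home serves $\rho$.

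The two conditions reflect who determines the table in use. A responder who plays an anonymous move will be able to select the table. A responder confined to named moves must cope with the table selected by the other side.

**Theorem 4.7 (One-step satisfiability).** *The pair $(\Xi,\Theta)$ is satisfiable iff some skeleton has a certificate. In that case, it is satisfied by a game with at most $(2n+1)(nD+1)$ moves per agent.*

*Proof.* **From games to certificates.** Let $G$ be as in Lemma 4.4, with move sets $S_j$ and outcome function $f$. Choose a witness $\hat e_\alpha$ for each box $\alpha\in\Xi$. Obtain $A_j$ from $S_j$ by identifying all moves that are neither named nor a component of a chosen witness. Then $|A_j|\le 2n+1$. Let $h$ denote the quotient maps, applied componentwise. We obtain a skeleton by interpreting explicit moves by $h\circ\iota$ and putting $e_\alpha=h(\hat e_\alpha)$.

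Named moves and components of witnesses are not identified with any other move. This has three consequences:

- $h$ preserves and reflects namedness of moves and satisfaction of constraints;
- $s\sqsupseteq\hat e_\alpha$ iff $h(s)\sqsupseteq e_\alpha$;
- $h$ maps each block $\hat b$ of $G$ bijectively onto a block of the skeleton.

Define a table $t_{\hat b}$ on $h[\hat b]$ by $t_{\hat b}(h(s))=f(s)$ for $s\in\hat b$. Let $\mathcal T$ consist of all these tables. They are safe because the $\hat e_\alpha$ are witnesses. Every block of the skeleton carries one because $h$ is surjective.

Let $\rho=(\alpha,x)$ be a request of the skeleton for which (a) fails, and let $C$ be the coalition of $\alpha$. We prove (b). For each $\hat x$ with $h(\hat x)=x$, the pair $(\alpha,\hat x)$ is a request in $G$. If $s$ is a successful response to it, then the table induced by the block of $s$ serves $\rho$ at $h(s)$. As (a) fails, we conclude:

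$$\text{if }h(\hat x)=x,\text{ then every successful response to }(\alpha,\hat x)\text{ is named.}\tag{3}$$

By the choice of $G$, it follows that $\alpha$ is tight. Successful responses exist, so $\rho$ has a named response $a$, and hence a home $b$.

Let $t_{\hat b}$ be any table in $\mathcal T$ on $b$. Take $s_0\in\hat b$ with $h(s_0)=a$, and put $\hat x=s_0|_C$. Then $s_0$ is a named response to $(\alpha,\hat x)$, so $\hat b$ is the home of this request in $G$. The request has a successful response $s$. By (3), $s$ is named, so $s\in\hat b$ by Lemma 4.3. Thus $t_{\hat b}$ serves $\rho$ at $h(s)$, as required.

**From certificates to games.** We first thin out the given certificate. On each block $b$, keep one arbitrary table. In addition, for each $a\in b$ and each diamond $\alpha\in\Xi$, keep one table with $t(a)\in Y_\alpha$ if there is one. This preserves (a) and (b), and leaves at most $L=nD+1$ tables on each block. List the remaining tables on $b$, with repetitions if necessary, as $t_{b,u}$ for $u\in\mathbb Z/L\mathbb Z$.

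Let $S_j$ consist of the named moves in $A_j$ and of all pairs $(a,u)$ with $a\in A_j$ anonymous and $u\in\mathbb Z/L\mathbb Z$. We call $u$ the *colour* of $(a,u)$, and give named moves the colour $0$. Explicit moves are interpreted as in the skeleton. Let $h$ erase colours, and let $\mathrm{col}(s)$ be the sum of the colours in a joint move $s$. Then $h$ preserves and reflects constraints. Define

$$f(s)=t_{b,\mathrm{col}(s)}(h(s)),\qquad\text{where }b\text{ is the block of }h(s).$$

Since all tables are safe, any preimage of $e_\alpha$ under $h$ witnesses the box $\alpha$.

Let $(\alpha,\hat x)$ be a request in this game, with coalition $C$. Then $\rho=(\alpha,h(\hat x))$ is a request of the skeleton.

- Suppose that (a) holds, so that some $t_{b,u}$ serves $\rho$ at a flexible response $a$. Extend $\hat x$ to a joint move $s$ with $h(s)=a$. Some component of $a$ outside $C$ is anonymous, and we choose its colour so that $\mathrm{col}(s)=u$.
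- Suppose that (b) holds, with home $b$. Put $u=\mathrm{col}(\hat x)$. The table $t_{b,u}$ serves $\rho$ at some $a$. Extend $\hat x$ to a joint move $s$ with $h(s)=a$, using the colour $0$ outside $C$. Then $\mathrm{col}(s)=u$.

In both cases $s$ is a response and $f(s)=t_{b,u}(a)\in Y_\alpha$. So the game satisfies $(\Xi,\Theta)$, and $|S_j|\le(2n+1)L$. ∎

## 5 AMCBES Satisfiability

We do not need to search through sets of tables, since there is a canonical candidate for a certificate.

**Lemma 5.1.** *Satisfiability of a one-step pair $(\Xi,\Theta)$ is decidable in time $2^{D\cdot n^{O(1)}}$. With an oracle for membership in $\Theta$, it is decidable in space $D\cdot n^{O(1)}$.*

*Proof.* Up to renaming of moves, a skeleton is described by polynomially many bits, so we can try all skeletons. Fix one.

Call a table $t$ on a block $b$ *viable* if it is safe and every request with home $b$ is either served by $t$, or served at a flexible response by some viable table. By Lemma 4.3, this refers only to viability on blocks of higher level. It is therefore a recursive definition of depth at most $|\Sigma|+1$. We claim that the skeleton has a certificate iff

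1. every block carries a viable table, and
2. every homeless request is served at a flexible response by a viable table.

Let $\mathcal T$ be a certificate. By downward induction on the level, all its tables are viable. Indeed, if $t\in\mathcal T$ is a table on the home of $\rho$, then under (b) it serves $\rho$. Under (a), some table in $\mathcal T$ of higher level serves $\rho$ at a flexible response, and that table is viable by induction. Conditions 1 and 2 follow.

Conversely, assume conditions 1 and 2, and let $\mathcal T$ be the set of all viable tables. A request that fails (a) has a home, by condition 2. By the definition of viability, it is then served by every viable table on its home. So $\mathcal T$ is a certificate.

The skeleton has at most $(2n+1)^n$ joint moves and at most $n(2n+1)^n$ requests. Each block carries at most $|\Theta|^D\le 2^{nD}$ tables. Computing the viable tables level by level and checking conditions 1 and 2 takes time polynomial in these numbers.

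For the space bound, evaluate the recursive definition depth-first. Each of the at most $|\Sigma|+1$ nested calls stores a table, a request and a constant number of joint moves, which takes $D\cdot n^{O(1)}$ bits. ∎

**Theorem 5.2 (Upper bounds).** *Let $\Sigma$ be part of the input.*

1. *Satisfiability of $\chi$ is decidable in time $2^{D\cdot n^{O(1)}}$, and in space $D\cdot n^{O(1)}$ if $\chi$ is fixpoint-free.*
2. *If $\chi$ is satisfiable, then it has a model with $2^{n^{O(1)}}$ states and $O(n^2D)$ moves per agent at each state.*
3. *Satisfiability in the AMCBES is in NExpTime.*

*Proof.* Items 1 and 2 follow from Proposition 3.2, Theorem 4.7 and Lemma 5.1. For item 3, recall that $D\le2^n$. Each game in the model from item 2 thus has $2^{O(n^2)}$ joint moves, so the whole model can be written down in $2^{n^{O(1)}}$ bits. Guess it, and evaluate $\chi$ by naive fixpoint iteration. This takes $(|W|+1)^{O(n)}$ steps, each polynomial in the size of the model and in $n$. ∎

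Next we show that either of the two extensions proposed in [9] makes the problem NExpTime-hard.

**Lemma 5.3 (Hardness).** *If $\Sigma$ is part of the input, then satisfiability is NExpTime-hard for fixpoint-free formulae of modal depth one with two explicit moves per agent. This holds in each of the following fragments, in both of which $\delta=\top$ in all modalities:*

1. *every $\gamma$ has the form $\top$, $(j:m)$ or $(j:m)\vee(j:m')$;*
2. *every $\gamma$ has the form $\top$ or $\neg(j:m)$.*

*Proof.* A *dependency quantified Boolean formula (DQBF)* consists of a propositional formula $\psi$ over atoms $p_1,\dots,p_k,q_1,\dots,q_l$, with $k\geq 1$, and sets $E_1,\dots,E_l\subseteq\{1,\dots,k\}$. It is *true* if there are functions $F_i:\{0,1\}^k\to\{0,1\}$, each depending only on the coordinates in $E_i$, such that $\psi(\zeta,F_1(\zeta),\dots,F_l(\zeta))$ holds for all $\zeta\in\{0,1\}^k$. Deciding truth is NExpTime-complete [13]. We may assume that $\psi$ is in negation normal form.

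Put $\Sigma=\{1,\dots,k\}$ and $M_j=\{0,1\}$. Abbreviate $[\emptyset,\top,\gamma]$ by $[\gamma]$, and put

$$\Diamond_j=\langle\Sigma\setminus\{j\},\top,(j:0)\vee(j:1)\rangle .$$

Let $\chi_1$ be the conjunction of

$$[\top]\psi,\tag{4}$$

$$[(j:0)]\neg p_j\ \wedge\ [(j:1)]p_j\qquad(j\in\Sigma),\tag{5}$$

$$\Diamond_j(q_i\leftrightarrow p_j)\ \wedge\ \Diamond_j(q_i\leftrightarrow\neg p_j)\qquad(1\le i\le l,\ j\notin E_i).\tag{6}$$

Suppose that a state satisfies $\chi_1$. For $\zeta\in\{0,1\}^k$, let $w_\zeta$ be the outcome of the joint move $(\iota_j(\zeta_j))_j$ at this state, and let $F_i(\zeta)$ be the truth value of $q_i$ at $w_\zeta$. By (5), the value of $p_j$ at $w_\zeta$ is $\zeta_j$. So by (4), $\psi(\zeta,F_1(\zeta),\dots,F_l(\zeta))$ holds.

Let $j\notin E_i$, and let $\zeta,\zeta'$ differ only in that $\zeta_j=0$ and $\zeta'_j=1$. Apply (6) to their common joint move of $\Sigma\setminus\{j\}$. The first conjunct gives $F_i(\zeta)=0$ or $F_i(\zeta')=1$. The second gives $F_i(\zeta)=1$ or $F_i(\zeta')=0$. Hence $F_i(\zeta)=F_i(\zeta')$, and the DQBF is true.

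Conversely, let $F_1,\dots,F_l$ witness truth. Take a root at which each agent has exactly the moves $0$ and $1$, named by themselves. The outcome of $\zeta$ is a state that loops to itself and gives the atoms the values $\zeta,F_1(\zeta),\dots,F_l(\zeta)$. Then (4) and (5) hold at the root. For (6), agent $j$ can set $p_j$ to either value without affecting $q_i$. This proves hardness of the first fragment.

For the second fragment, obtain $\chi_2$ from $\chi_1$ by replacing $\Diamond_j$ with $\langle\Sigma\setminus\{j\},\top,\top\rangle$, and (5) with

$$[\neg(j:1)]\neg p_j\ \wedge\ [\neg(j:0)]p_j\ \wedge\ \langle\emptyset,\top,\neg(j:0)\rangle\top\qquad(j\in\Sigma).\tag{7}$$

The root constructed above satisfies $\chi_2$. At any state satisfying (7), the two boxes imply that $j$ has no moves other than $\iota_j(0)$ and $\iota_j(1)$. The diamond then implies that these two moves differ. So (5) holds, and the two versions of $\Diamond_j$ coincide at this state. Hence $\chi_2$ implies $\chi_1$. ∎

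Our main result follows.

**Theorem 5.4.** *Satisfiability in the AMCBES is ExpTime-complete, and PSpace-complete for fixpoint-free formulae, in each of the following cases:*

1. *$\Sigma$ is any fixed set of agents;*
2. *$\Sigma$ is part of the input, and the width is bounded by a constant;*
3. *$\Sigma$ is part of the input, and contains an agent that does not occur in the formula;*
4. *$\Sigma$ is part of the input, and the formula uses at most one explicit move per agent.*

*If $\Sigma$ is part of the input and formulae are unrestricted, then satisfiability is NExpTime-complete, with or without fixpoints.*

By Lemma 2.5, case 2 with the bound zero already contains the main theorem of [9].

*Proof.* In cases 1 and 2, $D\le n^{|K|}$ is polynomial in $n$. In case 3 we have $D=1$ by Lemma 2.5, and in case 4 we have $D=1$ by definition. So Theorem 5.2 gives the upper bounds.

For the lower bounds, $[\emptyset,\top,\top]$ and $\langle\emptyset,\top,\top\rangle$ are the usual box and diamond of the serial relation linking each state to its outcomes. Every finite serial Kripke model arises in this way, by letting one agent choose the successor. Formulae using only these modalities fall under all four cases. They express CTL, which is ExpTime-hard [4]. Without fixpoints they form the modal logic KD, which is PSpace-hard [10].

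The last claim follows from Theorem 5.2 and Lemma 5.3. ∎

**Remark 5.5.** Suppose we ask whether $\chi$ is satisfiable over *some* set of agents that includes those occurring in $\chi$. The additional agents can be merged into a single agent, whose moves are their joint moves. If there are none, we can add an agent with one move. So this problem is ExpTime-complete by case 3. Satisfiability over *exactly* the agents occurring in $\chi$ is NExpTime-complete, since all agents occur in the formulae of Lemma 5.3.

## 6 One-Step Tableau Rules

We finally show that Theorem 5.4 cannot be obtained by extending the rule set of [9]. We recall the notions used there.

A *one-step tableau rule* $\Phi/\Gamma_1\mid\dots\mid\Gamma_m$ has a finite set $\Phi$ of expressions $\heartsuit a$ as its premiss, where the $a$ are distinct propositional variables. Its conclusions $\Gamma_i$ are sets of these variables. Let $\tau$ be a valuation of the variables as subsets of a set $X$. A set $\Phi$ is *satisfiable under $\tau$* if some one-step game $G$ over $X$ has $G\models\heartsuit\tau(a)$ for all $\heartsuit a\in\Phi$. Say that a rule is *closed under $\tau$* if $\bigcap_{a\in\Gamma_i}\tau(a)=\emptyset$ for all $i$.

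A rule is *sound* if its premiss is unsatisfiable under every valuation under which the rule is closed. A rule set is *complete* if, whenever a set $\Psi$ of expressions $\heartsuit a$ is unsatisfiable under $\tau$, some rule with premiss contained in $\Psi$ is closed under $\tau$. *ExpTime-tractability* [3, 9] requires in particular that the rule matches to $\Psi$ have codes of polynomial length, so that there are at most exponentially many of them.

**Theorem 6.1.** *Let $j\in\Sigma$ have two explicit moves $0,1$, and put $\Diamond=\langle\Sigma\setminus\{j\},\top,(j:0)\vee(j:1)\rangle$. For $r\ge1$, every complete set of sound one-step tableau rules for a logic containing $\Diamond$ has at least $2^{\binom{2r}{r}/2}$ rules whose premiss is contained in*

$$\Psi_r=\{\Diamond a_1,\dots,\Diamond a_{2r}\}.$$

*In particular, no such rule set is ExpTime-tractable.*

*Proof.* For a family $X$ of $r$-element subsets of $\{1,\dots,2r\}$, put $\tau_X(a_i)=\{B\in X\mid i\in B\}$. Then $\Psi_r$ is satisfiable under $\tau_X$ iff $X$ contains two complementary sets. Indeed, in a satisfying game, fix a joint move of the agents other than $j$. The outcomes of the two explicit moves of $j$ must cover $\{1,\dots,2r\}$, so they are complementary. Conversely, given two complementary sets, let $j$ choose between them by playing $0$ or $1$.

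There are $2^{\binom{2r}{r}/2}$ families $X$ that contain exactly one set from each complementary pair. For each of them, completeness provides a rule with premiss contained in $\Psi_r$ that is closed under $\tau_X$. Closedness means that no conclusion is contained in $\{a_i\mid i\in B\}$ for any $B\in X$.

Suppose that two distinct such families $X,X'$ received the same rule. Then the rule would be closed under $\tau_{X\cup X'}$. But $X\cup X'$ contains a complementary pair, so the premiss is satisfiable under $\tau_{X\cup X'}$. This contradicts soundness. ∎

## 7 Conclusions

Disjunction in grand coalition modalities and negative strategies can both be added to the AMCDES without raising the complexity of satisfiability, as long as the set of agents is fixed or the width is bounded. For a variable set of agents, each of the two features raises the complexity to NExpTime-completeness.

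Theorem 6.1 concerns one-step tableau rules only. It leaves open whether the AMCBES has a simple Hilbert-style axiomatization. We have also not addressed history-dependent explicit strategies.

## References

1. T. Ågotnes. Action and knowledge in alternating-time temporal logic. *Synthese* 149, 2006.
2. R. Alur, T. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49, 2002.
3. C. Cîrstea, C. Kupke, D. Pattinson. EXPTIME tableaux for the coalgebraic μ-calculus. *Log. Methods Comput. Sci.* 7, 2011.
4. E. A. Emerson. Temporal and modal logic. In *Handbook of Theoretical Computer Science*, vol. B, 1990.
5. E. A. Emerson, C. Jutla. Tree automata, mu-calculus and determinacy. *FOCS* 1991.
6. V. Goranko, G. van Drimmelen. Complete axiomatization and decidability of alternating-time temporal logic. *Theor. Comput. Sci.* 353, 2006.
7. D. Hausmann, L. Schröder. Coalgebraic satisfiability checking for arithmetic μ-calculi. *Log. Methods Comput. Sci.* 20, 2024. arXiv:2212.11055.
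8. A. Herzig, E. Lorini, D. Walther. Reasoning about actions meets strategic logics. *LORI* 2013.
9. M. Humml, L. Schröder, D. Pattinson. The alternating-time μ-calculus with disjunctive explicit strategies. arXiv:2305.18795, 2023. Conference version: M. Göttlinger, L. Schröder, D. Pattinson, *CSL* 2021.
10. R. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM J. Comput.* 6, 1977.
11. C. Lutz, U. Sattler. The complexity of reasoning with Boolean modal logics. *Advances in Modal Logic* 3, 2002.
12. M. Pauly. A modal logic for coalitional power in games. *J. Log. Comput.* 12, 2002.
13. G. Peterson, J. Reif, S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Comput. Math. Appl.* 41, 2001.
14. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3, 2007.
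15. S. Schewe. *Synthesis of Distributed Systems*. PhD thesis, Saarland University, 2008.
16. L. Schröder, D. Pattinson. Shallow models for non-iterative modal logics. *KI* 2008.
17. D. Walther, W. van der Hoek, M. Wooldridge. Alternating-time temporal logic with explicit strategies. *TARK* 2007.
18. D. Walther, C. Lutz, F. Wolter, M. Wooldridge. ATL satisfiability is indeed ExpTime-complete. *J. Log. Comput.* 16, 2006.
19. I. Walukiewicz. Monadic second-order logic on tree-like structures. *Theor. Comput. Sci.* 275, 2002.

## A Appendix: Proof of Proposition 3.2

**Model checking games.** We use the standard game for μ-calculi with monotone modalities [3, 7]. Its positions are pairs $(w,\psi)$ of a state and a subformula of $\chi$. Eloise chooses at disjunctions and Abelard at conjunctions. From a fixpoint formula, or from its variable, play moves to the body of the fixpoint. At $(w,\heartsuit\psi)$, Eloise chooses a set $Y$ with $G_w\models\heartsuit Y$. Abelard then chooses $w'\in Y$, and play continues at $(w',\psi)$.

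A player who cannot move loses. At a literal or a truth constant, Eloise wins iff it is true. She wins an infinite play iff the outermost variable occurring infinitely often is bound by $\nu$. This is a parity game, and Eloise wins from $(w,\chi)$ iff $w$ satisfies $\chi$. In a parity game, she has a positional strategy that wins from her entire winning region [5].

**Traces.** A *local choice* $c$ consists of a truth assignment to the atoms of $\chi$, a choice of one disjunct for each disjunction in $\chi$, and a set $\Xi_c\subseteq\mathsf{Mod}$. Consider infinite words $(c_0,B_0)(c_1,B_1)\dots$, where the $c_i$ are local choices and $B_i\subseteq\mathsf{Mod}$.

A *trace* through such a word is a finite or infinite sequence of pairs $(i,\psi)$ starting at $(0,\chi)$. Without changing $i$, it may pass from a disjunction to the disjunct chosen by $c_i$, from a conjunction to either conjunct, and from a fixpoint formula or its variable to the body. It may pass from $(i,\heartsuit\psi)$ to $(i+1,\psi)$ if $\heartsuit\psi\in B_i$. A trace is *bad* if either

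- it reaches some $(i,\psi)$ where $\psi$ is $\bot$, a literal false under $c_i$, or a member of $\mathsf{Mod}\setminus\Xi_{c_i}$; or
- it is infinite, and the outermost variable occurring infinitely often is bound by $\mu$.

The words with a bad trace are recognized by a nondeterministic Büchi automaton with $n^{O(1)}$ states. The automaton guesses the trace, storing the formula with which it enters each position. To check the second condition, it guesses a $\mu$-variable that recurs, and a point after which no variable bound further out occurs. Traces that are bad without leaving their current position are found by a graph search in the current letter, and lead to an accepting sink.

A Büchi automaton with $m$ states can be effectively converted into a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [14]. After complementation we obtain, in time $2^{n^{O(1)}}$, a deterministic parity automaton $(Q,q_0,\Delta,\Omega)$ that accepts exactly the words without bad traces. It has priorities $0,\dots,d$ with $d=n^{O(1)}$, and accepts if the largest priority seen infinitely often is even.

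**The satisfiability game.** At $q\in Q$, Eloise chooses a local choice $c$ and a set $\Theta$ such that $(\Xi_c,\Theta)$ is satisfiable. Abelard chooses $B\in\Theta$, and play continues at $\Delta(q,(c,B))$. Neither player gets stuck. Eloise wins if the resulting run is accepting. We show that she wins from $q_0$ iff $\chi$ is satisfiable.

Suppose that $w_0$ satisfies $\chi$ in some model, and fix a positional strategy $\sigma$ that wins the model checking game from all of Eloise's winning positions. For each state $w$, let $c_w$ consist of the atoms true at $w$, the disjuncts chosen by $\sigma$ (arbitrary where $\sigma$ is undefined), and the set $\Xi_{c_w}$ of all $\alpha\in\mathsf{Mod}$ such that Eloise wins $(w,\alpha)$. Put

$$g_w(w')=\{\alpha\in\Xi_{c_w}\mid w'\in\sigma(w,\alpha)\},\qquad\Theta_w=g_w[W].$$

By (1), $g_wG_w$ satisfies $(\Xi_{c_w},\Theta_w)$. In round $i$ of the satisfiability game, Eloise holds a state $w_i$ and plays $(c_{w_i},\Theta_{w_i})$. When Abelard answers $B_i$, she picks $w_{i+1}$ with $g_{w_i}(w_{i+1})=B_i$. Replacing $(i,\psi)$ by $(w_i,\psi)$ turns every trace through the resulting word into a play, or a prefix of a play, that starts at $(w_0,\chi)$ and follows $\sigma$. So no trace is bad, and Eloise wins.

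Conversely, suppose that $q_0$ lies in Eloise's winning region $Z\subseteq Q$, and let $q\mapsto(c_q,\Theta_q)$ be a positional winning strategy on $Z$. Choose games $H_q$ satisfying $(\Xi_{c_q},\Theta_q)$, and define $g_q:\Theta_q\to Z$ by $g_q(B)=\Delta(q,(c_q,B))$. Form the model with state set $Z$ in which $q$ has the atoms given by $c_q$ and the game $g_qH_q$.

In the model checking game from $(q_0,\chi)$, let Eloise choose disjuncts according to $c_q$. At $(q,\alpha)$ with $\alpha\in\Xi_{c_q}$, let her play $g_q[Y_\alpha]$, which is legal by (1). Every answer of Abelard has the form $g_q(B)$ with $\alpha\in B\in\Theta_q$. These sets $B$, continued arbitrarily if there are only finitely many, determine a play of the satisfiability game that follows her winning strategy. The model checking play is a trace through the corresponding word, so it is not bad. Hence Eloise never meets a formula in $\mathsf{Mod}\setminus\Xi_{c_q}$, and she wins. Thus $q_0$ satisfies $\chi$.

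The model has at most $|Q|$ states, and its move sets are those of the $H_q$. This proves **item 2**.

**Solving the game.** By (1), satisfiability of $(\Xi,\Theta)$ is preserved when $\Theta$ is enlarged. So the set of positions from which Eloise can force the next position into $U\subseteq Q$ is

$$\mathrm{Pre}(U)=\big\{q\ \big|\ \text{for some }c,\text{ the pair }(\Xi_c,\{B\mid\Delta(q,(c,B))\in U\})\text{ is satisfiable}\big\}.$$

By the fixpoint description of winning regions in parity games [5, 19],

$$Z=\eta_dU_d.\ \dots\ \eta_0U_0.\ \bigcup_{i=0}^d\big(\Omega^{-1}(i)\cap\mathrm{Pre}(U_i)\big),$$

where $\eta_i=\nu$ for even $i$ and $\eta_i=\mu$ for odd $i$. Naive iteration evaluates the body at most $(|Q|+1)^{d+1}=2^{n^{O(1)}}$ times. Each evaluation takes time $2^{n^{O(1)}}$ with the oracle. This proves **item 1**.

**Fixpoint-free formulae.** Let $\Gamma$ be a set of subformulae of $\chi$, read conjunctively. The empty set is satisfiable. In general, $\Gamma$ is satisfiable iff there are a truth assignment to the atoms and a set $\Xi$ of top-level modal subformulae of $\Gamma$ such that

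- $\Gamma$ evaluates to true if exactly the modal subformulae in $\Xi$ are regarded as true, and
- $(\Xi,\Theta)$ is satisfiable, where $\Theta$ consists of all $B\subseteq\Xi$ such that $\{\psi\mid\heartsuit\psi\in B\}$ is satisfiable.

For necessity, let $w$ satisfy $\Gamma$, and let $\Xi$ consist of the top-level modal subformulae true at $w$. Apply (1) to $G_w$ and the map $w'\mapsto\{\heartsuit\psi\in\Xi\mid w'\models\psi\}$. For sufficiency, take the disjoint union of models for the members of $\Theta$. Add a root with the given truth assignment and a game satisfying $(\Xi,\Theta)$, and apply (1) again.

We try all assignments and all sets $\Xi$, and answer membership queries for $\Theta$ by recursive calls. Each such call has smaller modal depth or concerns the empty set. So at most $n+1$ calls are nested, each using space $N+n^{O(1)}$. This proves **item 3**. ∎
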